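# Agnostic Learning of Halfspaces in Subexponential Time under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspaces are easy to learn from clean data and notoriously hard to learn when some labels are adversarial. For arbitrary distributions on the Boolean cube $\{0,1\}^d$, no $2^{o(d)}$-time algorithm was known to reach error $\mathrm{OPT}+\varepsilon$, even for majority functions. We give one. For every fixed $\varepsilon>0$, it agnostically learns all halfspaces in time $2^{\tilde O(d^{2/3})}$, and halfspaces with polynomially bounded weights in time $2^{\tilde O(\sqrt d)}$. The second bound also holds for real data with inverse polynomial margin. The algorithm performs $L_1$ regression over random features built from unlabeled examples. The features combine a trimming procedure with Gaussian reweightings that expose the unknown weight vector whenever it has many points of tiny margin.

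## 1 Introduction

Linear classifiers are among the most widely used models in machine learning, and their training labels are often wrong in systematic ways. The agnostic model [12] captures this situation. It assumes nothing about the labels and asks for a hypothesis whose error exceeds that of the best halfspace by at most $\varepsilon$.

The main positive results in this model restrict the distribution of the examples [10] or require a large margin [17]. They approximate every halfspace by a low-degree polynomial and then run $L_1$ regression. Without such restrictions the method takes exponential time, and changing the features does not help. Any fixed linear space that pointwise approximates all majority functions has dimension $2^{\Omega(d)}$ [13]. To our knowledge, it has remained open whether any algorithm runs in time $2^{o(d)}$.

In this work, we show that features which depend on the unlabeled data overcome this barrier. Our main contributions are the following.

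- **Small feature spaces for every distribution:** Given a data set on the cube, we construct $2^{\tilde O(d^{2/3})}$ features that approximate any halfspace in $L_1$. For polynomial weights, $2^{\tilde O(\sqrt d)}$ features suffice.
- **Subexponential agnostic learning:** We obtain learners with these running times and error $\mathrm{OPT}+\varepsilon$, on the cube and on any polynomially bounded integer grid.
- **Small margins in $\mathbb R^d$:** For margin $\eta$, the running time is $\exp(\sqrt d\,\mathrm{polylog}(d/\eta))$. The bound in [17] is $\exp(\tilde O(1/\eta))$, and exhaustive search is exponential in $d$.

**Related Work:** Polynomial time is impossible under average-case or lattice assumptions [3, 18]. Subexponential distribution-free algorithms were known for easier problems. Disjunctions can be learned agnostically in time $2^{\tilde O(\sqrt d)}$ [10]. Diakonikolas, Kane and Ren [4] improved this to $2^{\tilde O(d^{1/3})}$ by splitting the domain in a data-dependent way. Majorities can be learned in time $2^{\tilde O(\sqrt d)}$ in the reliable model [11], which does not give an agnostic guarantee. Rescaling the data is a standard tool in robust subspace recovery [9] and in learning with Massart noise [5].

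Several of our ingredients have precedents. Trimming with a determinant potential is due to Dunagan and Vempala [6]. Gaussian reweighting, and decompositions that trade entropy for covariance, come from Eldan's stochastic localization [7, 8]. Reweightings that cost $\tilde O(\sqrt d)$ bits appear in the work of Lovett [14] and of Barak, Kothari and Steurer [1]. Random contractions of moment tensors are used in tensor decomposition [15]. Our final sampling step is truncated importance sampling, as in [2].

## 2 Problem Setup and Solution Overview

Examples $(x,y)$ are drawn from an arbitrary distribution on $\{-M,\dots,M\}^d\times\{\pm1\}$. Let $\mathcal H_W$ be the class of halfspaces $\mathrm{sign}(\langle w,x\rangle-t)$ with $w\in\mathbb Z^d$ and $\|w\|_\infty\le W$. We allow $W=\infty$, which gives every halfspace on the grid. Let $\mathrm{OPT}$ be the least error in $\mathcal H_W$, and put
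$$s=\min\Big\{d^{2/3},\ \sqrt{d\log(2W)}\Big\}.$$

**Theorem 1.** *Fix $\varepsilon>0$. There is an algorithm that, with probability at least $1-\delta$, outputs a hypothesis with error at most $\mathrm{OPT}+\varepsilon$. Its sample size and running time are at most*
$$\exp\big(C_\varepsilon\, s\log^{C}(dM)\big)\cdot \mathrm{polylog}(1/\delta),$$
*where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. The hypothesis can be evaluated within the same time.*

The hypothesis is not a halfspace. Time counts operations on real numbers, including exponentials, Gaussian sampling and symmetric eigendecomposition. The constant $C_\varepsilon$ comes from a compactness argument, and we do not make it explicit.

We append a coordinate equal to $1$ to each point and still call the dimension $d$. Padding with zeros, we assume that $d$ is large in terms of $\varepsilon$. Each $f\in\mathcal H_W$ is then $\mathrm{sign}(z)$ for a linear form $z$ whose values are odd integers of size $O(dMW)$. We write $\mu$ for the empirical distribution of $N\ge3$ unlabeled points. The notation $\tilde O$ hides a factor $C_\varepsilon\log^C(dM\log N)$.

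### 2.1 Solution overview and paper organization

Suppose that a distribution has no points of large leverage, and that $|z|$ is rarely much smaller than its root mean square. Then a polynomial of degree $O_\varepsilon(\sqrt d)$ approximates $\mathrm{sign}(z)$. We write $\mu$ as a mixture of such distributions. The mixture depends on $z$, but a random process that does not know $z$ produces its components often enough.

Section 3 trims any distribution into *stable* cells, in which quadratic forms have small variance. Section 4 shows that, in a stable cell, a skewed linear form can be partly guessed at low cost. If $z$ has much mass near zero, then it is not Gaussian, so reweighting by $e^{Kz}$ makes it skewed. This reweighting can be simulated, and later undone, at a cost of $\tilde O(K\sqrt d)$ bits. Section 5 turns the mixture into features and a learner. All proofs are in the appendices.

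## 3 Trimming to Stable Cells

Fix $1\le\lambda\le\sqrt d$, and set
$$\Lambda=200\lambda\log^2(3d),\qquad \rho=\sqrt{2d}.$$
For a distribution $p$ on the data, choose an orthonormal basis of the linear forms in $L_2(p)$, starting with the constant $1$. Let $\tilde x=(1,\bar x)$ list the values of this basis at $x$. Thus $\mathbb E_p\tilde x\tilde x^T=I$ and $\mathbb E_p\bar x=0$. The *leverage* of $x$ is $\|\tilde x\|^2$.

**Definition 1.** A distribution $p$ is *stable* if every point in its support has leverage at most $2d$, and $\mathrm{Var}_p(\tilde x^TA\tilde x)\le\Lambda\|A\|_F^2$ for every symmetric matrix $A$.

In particular, every linear form $\ell$ satisfies $\mathbb E_p\ell^4\le(\Lambda+1)(\mathbb E_p\ell^2)^2$ under a stable $p$.

**Lemma 1.** *A deterministic polynomial-time procedure takes a distribution $p$ with support $C$. It returns a partition $C_1,\dots,C_m$ of $C$ with every $p(\cdot\mid C_i)$ stable, and a probability vector $\pi$.*

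*For each $B\ge1$ there is a function $\Psi$ on nonempty subsets of the grid, monotone under inclusion, with $0\le\Psi\le O(d\log(dMB))$. Whenever all atoms of $p$ have mass at least $e^{-B}$,*
$$\log\frac1{\pi_i}\le\frac4\lambda\big(\Psi(C)-\Psi(C_i)\big)+O(\log(dB))\qquad\text{for all }i .$$

The first term telescopes when the procedure is applied repeatedly. Restoring stability therefore costs $\tilde O(d/\lambda)$ bits in total, plus $O(\log(dB))$ bits per application.

## 4 Steering toward the Unknown Halfspace

### 4.1 A random process and its guide

A *cell step* applies Lemma 1 to $p$, draws $i\sim\pi$, and conditions $p$ on $C_i$.

**Algorithm 1 (Random reweighting).** Set $p=\mu$ and take a cell step. Then repeatedly choose one of four moves uniformly at random.

1. **Anchor.** Store the map $\phi(x)=\tilde x/\rho$ defined by the current $p$.
2. **Tilt.** Draw $Y\sim\mathcal N(0,I)$. Multiply $p(x)$ by $\exp(\langle Y,\phi(x)\rangle-\|\phi(x)\|^2/2)$ and normalize. Take a cell step.
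3. **Probe.** Draw $g\sim\mathcal N(0,I)$ and a uniform $k\in[d]$. Form $T(g)=\mathbb E_p[\langle g,\bar x\rangle\bar x\bar x^T]$. Draw a uniform unit vector $u$ in the span of the eigenvectors for its $k$ eigenvalues of largest absolute value. Draw a uniform integer $j\in[-d^3,d^3]$ and condition $p$ on $\lfloor d^2\langle u,\bar x\rangle\rfloor=j$. Take a cell step.
4. **Stop.** Return $p$.

A run that attempts an undefined operation is discarded. Let $Q$ be the law of the transcript, which lists all the random choices.

For the analysis, we introduce a *guide* who knows $z$ and a point $X\sim\mu$, and who makes these choices instead. Let $\nu$ be the conditional law of $X$ given the transcript so far. The guide always names the cell $i$ and the bin $j$ that contain $X$. Its choices of move type and of $g,k,u$ depend only on $z$, the transcript and fresh randomness. In a tilt, it sends
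$$Y\sim\mathcal N(\phi(X)+b,\ I),$$
where $b$ is chosen so that $\langle b,\phi(x)\rangle=\Delta z(x)$ for some step $\Delta$.

By Bayes' rule, a tilt multiplies $\nu(x)$ by $\exp(\langle Y-b,\phi(x)\rangle-\|\phi(x)\|^2/2)$, up to normalization. Conditioning acts on $p$ and $\nu$ in the same way. Hence, at all times,
$$p(x)\ \propto\ e^{Kz(x)}\,\nu(x),\qquad K=\text{the sum of the steps }\Delta\text{ so far}.\tag{1}$$

The *cost* of a choice is the positive part of the log-likelihood ratio of the guide's law, given $X$ and the past, to the law in Algorithm 1. The *charge* of a move is $1$ plus the costs of its choices, excluding its cell step. Since $\|\phi\|\le1$, a tilt with $\|b\|\le1$ has expected charge $O(1)$.

### 4.2 Warmup: skewed linear forms

**Lemma 2.** *Let $p$ be stable, and let $z$ have mean $m$ and variance $v>0$ under $p$. Suppose that $|\mathbb E_p(z-m)^3|=\omega v^{3/2}$ with $\omega\ge1/d$. Then, for some $\alpha\in(0,1]$, the guide can make a probe of expected charge $\tilde O(\alpha\Lambda/\omega^2)$ whose bins always satisfy*
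$$\sum_j p(\mathrm{bin}\ j)\,\mathrm{Var}_p(z\mid \mathrm{bin}\ j)\le(1-\alpha/64)\,v .$$

The charge scales with $\Lambda$, whereas guessing a direction blindly costs on the order of $d$ bits.

### 4.3 Dealing with small margins

Exponential tilts do not change the variance of a Gaussian. They must change the variance of a variable that has much mass near zero.

**Lemma 3.** *For each $\varepsilon>0$ there are $\beta\in(0,1/2]$ and a power of two $\gamma\le1$ with the following property. Let $Z$ be bounded, with $1/5\le\mathbb EZ^2\le2$ and $\Pr(|Z|<\gamma)\ge\varepsilon$. Put $V(K)=\frac{d^2}{dK^2}\log\mathbb Ee^{KZ}$. Then one of the following holds.*

*(a) $V(K)\ge V(0)+\beta$ for some $K\in[0,1]$.*

*(b) The set $\{K\in[0,1]:V(K)\le V(0)-\beta\}$ has measure at least $\beta$.*

**Definition 2.** Let $\sigma$ be the power of two with $\sigma^2/4<\mathbb E_\nu z^2\le\sigma^2$. We call $\nu$ *spread* if $\nu(|z|<\gamma\sigma)\le\varepsilon$.

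We measure progress by how much the transcript reveals about $z(X)$. Let $\mathcal I$ consist of the dyadic intervals $\pm[2^j,2^{j+1})$, together with the *fine* intervals obtained by cutting each into $1/\kappa$ equal parts. The constant $\kappa=\kappa(\varepsilon)$ is fixed in Appendix B.3. Define the concave potential
$$\Pi(\nu)=\sum_{J\in\mathcal I}\Big(\sqrt{\nu(z\in J)+1/\Lambda}-\sqrt{1/\Lambda}\Big).$$
An interval of mass $t$ contributes at most $\min\{t\sqrt\Lambda/2,\sqrt t\}$. The masses sum to $2$, and only $O_\varepsilon(\log(dMW))$ of them are nonzero. Therefore
$$0\le\Pi\le O_\varepsilon\Big(\min\big\{\sqrt\Lambda,\ \sqrt{\log(dMW)}\big\}\Big).\tag{2}$$

**Lemma 4.** *Suppose that $p=\nu$ is stable and not spread. The guide has a round, consisting of an almost surely finite, nonempty sequence of moves, that ends with $p=\nu'$ stable and satisfies*
$$\mathbb E[\text{total charge}]\le\tilde O(\sqrt d)\cdot\big(\Pi(\nu)-\mathbb E\,\Pi(\nu')\big).$$

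The guide varies $K$ slowly and probes whenever $z$ becomes skewed. The third central moment is the derivative of the variance in $K$, so the variance under $p$ can hardly grow. If the law of $z$ under $\nu$ stayed fixed, then a heavy tail or Lemma 3 would force it to grow. That law must therefore change, which lowers $\Pi$.

## 5 The Learning Algorithm

**Algorithm 2 (Features).** Take $\lambda=d^{1/3}$ if $s=d^{2/3}$, and $\lambda=\sqrt d$ otherwise. Choose a sufficiently large $s_*=\tilde O(s)$. Run Algorithm 1 independently $\lceil e^{s_*}/\varepsilon^2\rceil$ times, discarding runs with more than $s_*$ moves. For each returned $p$, output the products of $p(x)/\mu(x)$ with all monomials of degree $O_\varepsilon(\sqrt d)$.

**Theorem 2.** *Algorithm 2 runs in time $\mathrm{poly}(N)\,e^{\tilde O(s)}$ and outputs $e^{\tilde O(s)}$ features. Their span $\mathcal F$ satisfies, for every $f\in\mathcal H_W$,*
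$$\mathbb E\ \min_{g\in\mathcal F}\ \mathbb E_{x\sim\mu}|f(x)-g(x)|\le5\varepsilon .$$

The features are defined only on the given points, so we include the query among those points.

**Algorithm 3 (Prediction).** Store $n$ labeled examples, $n-1$ further unlabeled examples, and random coins. On a query $x$:

1. Run Algorithm 2 on the empirical distribution of these $2n$ points, including $x$.
2. Find $g\in\mathcal F$ minimizing $\sum_i|y_i-g(x_i)|$ over the labeled examples.
3. Choose $t$ to minimize the training error of $\mathrm{sign}(g-t)$, and return $\mathrm{sign}(g(x)-t)$.

Steps 2 and 3 are the regression algorithm of [10]. Repeating Algorithm 3 and validating gives Theorem 1. Rounding then gives a result for real data.

**Corollary 1.** *Fix $\varepsilon>0$ and let $0<\eta\le1$. For any distribution of labeled points in the unit ball of $\mathbb R^d$, one can reach error $\inf_{\|w\|=1}\Pr(y\langle w,x\rangle\le\eta)+\varepsilon$ with probability $0.99$ in time $\exp(\sqrt d\,\mathrm{polylog}(d/\eta))$.*

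## 6 Conclusion

Halfspaces on the Boolean cube can be learned agnostically in subexponential time under every distribution. The algorithm trims the data into stable cells and reweights them until the unknown halfspace has few points of small margin. We do not know whether the exponents $2/3$ and $1/2$ are optimal, or whether the exponent can depend polynomially on $1/\varepsilon$.

## A Proof of Lemma 1

Let $q$ be a distribution whose support spans a space of dimension $r$. For $q'$ supported within the support of $q$, write $\Sigma(q'|q)=\mathbb E_{q'}\tilde x\tilde x^T$, with $\tilde x$ defined by $q$. Put
$$G(A)=2\log\det\frac{I+A}2 .$$
For $t\ge0$ we have $t-1-2\log\frac{1+t}2\ge\frac{(t-1)^2}{4\max(1,t)}$. Summing over eigenvalues gives, for $A\succeq0$,
$$G(A)\le\mathrm{tr}A-r-\frac{\|A-I\|_F^2}{4\max(1,\|A\|)}.\tag{3}$$
The *loss* of conditioning $q$ on a set $E$ is $\log(1/q(E))$.

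**One trimming step.** If $q$ is not stable, we find a proper conditioning $q'$ with
$$G(\Sigma(q'|q))\le-\lambda\cdot\text{loss}.\tag{4}$$

Suppose first that the largest leverage is $\ell>2d$. Delete a point attaining it, and let $a\le1/\ell$ be its mass. Then $\mathrm{tr}\,\Sigma(q'|q)-r=a(r-\ell)/(1-a)\le-\lambda\log\frac1{1-a}$, which gives (4).

Otherwise, an eigenvector computation finds $A$ with $\|A\|_F=1$ for which $\xi=\tilde x^TA\tilde x-\mathrm{tr}A$ has $\mathbb E\xi^2>\Lambda$. Also $\mathbb E\xi=0$ and $|\xi|\le3d$. Integrating the tail,
$$\mathbb E\xi^2\le1+2\log(3d)\max_{1\le\tau\le3d}\tau^2\,q(|\xi|\ge\tau).$$
So some event $E=\{\pm\xi\ge\tau\}$ has mass $a<1$ with $a\tau^2\ge49\lambda\log(3d)$. In particular $a\ge1/(9d^2)$.

The matrix $\Sigma_E=\Sigma(q(\cdot|E)\,|\,q)$ satisfies $\|\Sigma_E\|\le1/a$ and $\|\Sigma_E-I\|_F\ge\tau$. The traces for $E$ and $E^c$ average to $r$. By (3),
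$$aG(\Sigma_E)+(1-a)G(\Sigma_{E^c})\le-\frac{a^2\tau^2}4\le-\lambda a\log\frac ea\le-\lambda\Big(a\log\frac1a+(1-a)\log\frac1{1-a}\Big).$$
Hence conditioning on $E$ or on $E^c$ satisfies (4). We call this a *split*.

**Extracting one cell.** Let $c_0=8+\log(d+1)$. The procedure works in phases, repeating the following steps.

1. Delete points of largest leverage until all leverages are at most $2d$.
2. If the loss in the current phase is at least $c_0$, condition on $\{\|\tilde x\|^2\le r+1\}$ and begin a new phase.
3. Otherwise, return the current support if the distribution is stable, and split if it is not.

Every completed phase and every split shrinks the support, so the running time is polynomial.

**The potential.** Let $R=4d^3(B+\log(dM^2))$. Call $q$ *tame* if all its leverages are at most $R$. Let $D(q)$ be the determinant of $\mathbb E_qxx^T$, written in a basis of the lattice $\mathbb Z^d\cap\mathrm{span}(\mathrm{supp}\,q)$. Define
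$$\psi(q)=\log D(q)+r\log(4R),\qquad\Psi(C)=\sup_{\mathrm{supp}\,q\subseteq C}\psi(q).$$
Clearly $\Psi$ is monotone. Point masses show that $\Psi\ge0$. Integer lattices have covolume at least $1$, so $D(q)\le(dM^2)^d$. This gives the upper bound on $\Psi$.

We claim that, if $q$ is tame and $\mathrm{supp}\,q'\subseteq\mathrm{supp}\,q$, then
$$\psi(q')\le\psi(q)+G(\Sigma(q'|q)).\tag{5}$$
Suppose that the rank drops by $j\ge0$. Choose $x_1,\dots,x_j\in\mathrm{supp}\,q$ that restore it, and let $A=\mathbb E_{q'}xx^T+\sum_ix_ix_i^T$. Extend a lattice basis for $q'$ to one for $q$. In this basis, $\det A$ equals $D(q')$ times the square of a nonzero integer. Passing to the coordinates $\tilde x$ and using Hadamard's inequality,
$$D(q')\le\det A\le D(q)\cdot R^j\cdot\prod_{t\neq0}t,$$
where $t$ ranges over the eigenvalues of $\Sigma(q'|q)$. We have $\log t\le2\log\frac{1+t}2$, and each zero eigenvalue contributes $-\log4$ to $G$. This proves (5).

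**Deletions from distributions that are not tame.** Consider the unnormalized matrix $\sum p(x)xx^T$, summed over the current support. It only decreases. While its range is fixed, its determinant on that range lies between $e^{-dB}$ and $(dM^2)^d$.

Deleting a point of relative mass $a$ and leverage $\ell>R$ either lowers the rank or multiplies this determinant by $1-a\ell\le e^{-aR}$. In both cases $a<1/R$, and the loss is at most $2a$. There are at most $d$ ranks. The total loss of such deletions is therefore at most
$$\frac{2d\,\big(d(B+\log(dM^2))+1\big)}{R}\le\frac1d .$$

**The loss of a phase.** Consider a completed phase that starts on support $C'$ and has loss $c\ge c_0$ before its last conditioning. Its first tame distribution has $\psi\le\Psi(C')$. Between consecutive tame distributions there is one step satisfying (4), followed by deletions of the kind just considered. If these have loss $c'$, they increase $G$ by at most $2dc'$, because $G$ is monotone and $G(e^{c'}A)\le G(A)+2dc'$. By (5), we have $\psi\le\Psi(C')-\lambda c+3$ just before the last conditioning.

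Let $C''$ be the set kept by that conditioning. Every distribution on $C''$ has $\mathbb E\|\tilde x\|^2\le r+1$. So (3) and (5) give
$$\Psi(C'')\le\Psi(C')-\lambda c+4\le\Psi(C')-\lambda c/2.$$
By Markov's inequality, $C''$ has relative mass at least $1/(d+1)$. The whole phase thus has loss at most $2c\le4(\Psi(C')-\Psi(C''))/\lambda$. The final phase has loss below $c_0$.

**The partition.** Extract $C_1$ from $C$, then $C_2$ from $C\setminus C_1$, and so on. Let $a_i=p(C_i)/p(C_i\cup\dots\cup C_m)$. Summing over phases and using monotonicity,
$$\log(1/a_i)\le4(\Psi(C)-\Psi(C_i))/\lambda+c_0.$$
Moreover, $\sum_ia_i\le1+\sum_{i<m}\log\frac1{1-a_i}\le1+B$. Taking $\pi_i=a_i/\sum_ja_j$ proves the lemma. ∎

## B Proofs of the Lemmas in Section 4

### B.1 Lemma 2

Write $(z-m)/\sqrt v=\langle w,\bar x\rangle$ with $\|w\|=1$, and let $A=T(w)$. Then $|w^TAw|=\omega$.

For symmetric $A'$, we have $\langle T(g),A'\rangle=\mathrm{Cov}_p(\langle g,\bar x\rangle,\bar x^TA'\bar x)$. Stability gives $\|T(g)\|_F\le\sqrt\Lambda\|g\|$. By symmetry of the third moment tensor, every unit vector $u$ satisfies
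$$u^T\Big(\sum_iT(e_i)^2\Big)u=\|T(u)\|_F^2\le\Lambda .$$
For symmetric matrices $T_i$ of order at most $d$ and independent standard Gaussians $g_i$, it is known that $\mathbb E\|\sum g_iT_i\|\le(2\|\sum T_i^2\|\log 2d)^{1/2}$ [19, Theorem 4.1.1]. Hence a standard Gaussian $g_0$ satisfies
$$\|T(g_0)\|\le2\sqrt{2\Lambda\log2d}\tag{6}$$
with probability at least $1/2$.

Let $P_\Gamma$ project onto the eigenspaces of $A$ with eigenvalues of absolute value at least $\Gamma$. Then $\omega\le\int_0^{\sqrt\Lambda}\|P_\Gamma w\|^2\,d\Gamma$, and the range $\Gamma<\omega/2$ contributes at most $\omega/2$. So for some $\Gamma\le\sqrt\Lambda$, the number $\alpha=\|P_\Gamma w\|^2$ satisfies
$$\Gamma\alpha\ge\frac{\omega}{4\log d}.$$
In particular $\alpha\ge d^{-2}$.

Put $\tau=\Gamma\sqrt\alpha/8$ and $t=2\sqrt{2\Lambda\log2d}/\tau$. The guide sends $g=g_0+tw$, with $g_0$ conditioned on (6). This has expected cost $O(1+t^2)$, and $\hat A=T(g)/t$ satisfies $\|\hat A-A\|\le\tau$. The guide lets $k$ be the number of eigenvalues of $\hat A$ exceeding $2\tau$ in absolute value. Let $F$ be the corresponding eigenspace. By Weyl's inequality, $k\le\Lambda/\tau^2$.

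The unit vector $u_0=P_\Gamma w/\sqrt\alpha$ equals $Ay$ for some $y$ with $\|y\|\le1/\Gamma$. Hence $\mathrm{dist}(u_0,F)\le3\tau/\Gamma=3\sqrt\alpha/8$. Since $\langle u_0,w\rangle=\sqrt\alpha$, the projection of $w$ onto $F$ has norm at least $5\sqrt\alpha/8$. In particular $k\ge1$.

The guide draws $u$ uniformly from the unit vectors of $F$ within angle $\pi/3$ of this projection. That cap has measure at least $3^{-k}$, so the cost is $O(k)$. Now $a=\langle u,w\rangle\ge\sqrt\alpha/4$.

A bin determines $\langle u,\bar x\rangle$ to within $d^{-2}\le a/4$. Predicting $\langle w,\bar x\rangle$ by $a$ times this estimate has $L_2(p)$ error at most $\sqrt{1-a^2}+a^2/4\le1-a^2/4$. This proves the variance bound.

Finally, $\Lambda/\tau^2\ge1$, and the remaining choices cost $O(\log d)$. The expected charge is therefore
$$O\Big(\frac{\Lambda\log d}{\tau^2}\Big)=O\Big(\frac{\alpha\Lambda\log d}{(\Gamma\alpha)^2}\Big)=\tilde O\Big(\frac{\alpha\Lambda}{\omega^2}\Big).\qquad∎$$

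### B.2 Lemma 3

Otherwise there are counterexamples $Z_n$ with $\beta_n,\gamma_n\to0$. Their laws are tight. Pass to a subsequence along which they converge weakly, their means converge to $m$, and their variances converge to $v$. Then $m^2+v\ge1/5$.

Since (a) and (b) both fail, $\int_0^1|V_n(K)-V_n(0)|\,dK\le3\beta_n$. Integrating twice gives $\mathbb Ee^{KZ_n}\to e^{mK+vK^2/2}$ on $[0,1]$. The bound at $K=1$ makes $e^{KZ_n}$ uniformly integrable for $0<K<1$. So the weak limit has this Laplace transform on $(0,1)$.

A law is determined by a finite Laplace transform on an open interval, so the limit is $\mathcal N(m,v)$. Since $m^2+v>0$, it has no atom at $0$. But $\Pr(|Z_n|<\gamma_n)\ge\varepsilon$ forces such an atom, a contradiction. ∎

### B.3 Lemma 4

Rescale $z$ by a power of two so that $\sigma=1$. This preserves $\mathcal I$. Write $\nu_0$ for the starting distribution. The guide first anchors. By stability, $|z|\le\rho$ throughout the round, and a tilt of step $\Delta$ has $\|b\|\le\rho|\Delta|$.

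Let $H$ be a large power of two, depending only on $\varepsilon$. In this proof, $O_\varepsilon(1)$ does not depend on $H$. The notation $o(1)$ denotes a quantity that tends to zero as $H\to\infty$ with $\varepsilon$ fixed, uniformly in everything else. We choose a small power of two $\kappa\le\min(\gamma,\varepsilon/2)$ after $H$.

**Step 1: detecting a change.** There are $n_0=\tilde O(1)$ intervals of $\mathcal I$ inside $\{\kappa\le|z|<2\rho\}$. Say that $\nu$ has *changed* if, for one of them, $|\nu(z\in J)-\nu_0(z\in J)|\ge\kappa/n_0$.

Suppose that $\nu$ has not changed. Then $\nu(|z|<\gamma)\ge\varepsilon/2$. Moreover, the fine intervals and $(-\kappa,\kappa)$ cut $(-H,H)$ into pieces of length at most $\kappa H$, whose masses have moved by at most $2\kappa$ in total. So for $\kappa$ small enough,
$$\Big|(\mathbb E_\nu-\mathbb E_{\nu_0})\big[z^ie^{Kz};\,|z|<H\big]\Big|\le H^{-2}\qquad(i=0,1,2;\ 0\le K\le1).\tag{7}$$

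**Step 2: the schedule.** We define a path for $K$, a threshold $S$ and a normalizer $L(K)$.

*Case 1: $\mathbb E_{\nu_0}[z^2;|z|\ge H]>32/H$.* Consider the dyadic intervals $\pm[h,2h)$ with $H\le h\le\rho$, and write $\theta$ for the mass of one. Those with $\theta h^2<1/h$ contribute at most $16/H$ to the second moment. So one of them, $I$, satisfies
$$\theta h^2\ge1/h\qquad\text{and}\qquad\theta h^2\ge1/\tilde O(1).$$
Replacing $z$ by $-z$ if necessary, take $I=[h,2h)$. Since $\theta h^4\le\Lambda+1$, we also have $\theta\ge1/\tilde O(\Lambda)$.

In this case, we also count $\nu(z\in I)<\theta/2$ as a change. The path runs from $0$ to
$$K_1=\frac1h\log\frac{128}{\theta h^2}.$$
Note that $1/\rho\le K_1=o(1)$ and $K_1=\tilde O(\sqrt\theta)$. Set $S=1/(HK_1)$ and $L\equiv1$.

Outside Case 1, set
$$S=1/H,\qquad L(K)=\mathbb E_{\nu_0}[e^{Kz};|z|<H],\qquad V=(\log L)''.$$
Lemma 3 applies to $z$ conditioned on $|z|<H$, and $V(0)\le1+o(1)$.

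*Case 2: alternative (a) holds.* The path runs from $0$ to the first $K_1$ with $V(K_1)=V(0)+\beta$.

*Case 3: (a) fails, so (b) holds.* The path runs from $0$ to $K_1=1$ and back to $0$.

In Cases 2 and 3, $V\le2$ on $[0,K_1]$. Hence $L$, $1/L$, $|L'|$ and $L''$ are bounded there by absolute constants.

In all cases, divide $[0,K_1]$ into $\lceil K_1H^2(\rho+\Lambda)\rceil$ equal steps.

**Step 3: the strategy.** Let $M_i=\mathbb E_\nu[z^ie^{Kz}]$. Let $m$, $v$ and $m_3$ be the mean, variance and third central moment of $z$ under $p$. Using (1), define
$$U=\min_c\mathbb E_\nu[e^{Kz}(z-c)^2]=M_0v,\qquad\hat U=U/L(K).$$
A *checkpoint* occurs after the anchor and after each later move. At a checkpoint, the guide acts as follows.

- It halts if $\nu$ has changed, if $\hat U>2$, or if the path is finished. Otherwise the checkpoint is *live*.
- At a live checkpoint with $|m_3|>Sv$, it probes as in Lemma 2.
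- At any other live checkpoint, it tilts by the next step of the path.

After halting, it tilts back to $K=0$ with steps of the same size. The round then ends with $p=\nu$, by (1).

At a live checkpoint, $U=O(1)$, and the set $\{|z|<\gamma\}$ has mass at least $\varepsilon/6$ under $e^{Kz}\nu$. It follows that
$$M_0\ge\varepsilon/6,\qquad v,\,|m|=O_\varepsilon(1),\qquad \mathbb E_\nu[z^2e^{Kz};|z|\ge H]\le4U,\tag{8}$$
where the last bound uses $H\ge2|m|$. Every probe thus has $\omega>S/\sqrt v\ge1/d$, so Lemma 2 applies.

In Cases 2 and 3, (7) and (8) give $M_0=L+O(1/H)$ and $M_1=L'+O(1/H)$ at live checkpoints. Since $U=M_2-M_1^2/M_0$,
$$m=(\log L)'(K)+o(1),\qquad\hat U\le V(K)+O\big(\mathbb E_\nu[z^2e^{Kz};|z|\ge H]\big)+o(1).\tag{9}$$
In these two cases, restricting the definition of $U$ to $|z|<H$ and using (7) also gives
$$\hat U\ge V(K)-o(1)\qquad\text{whenever $\nu$ has not changed}.\tag{10}$$

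**Step 4: $\hat U$ is almost a supermartingale.** The posterior $\nu$ is a martingale, and $U$ is concave in $\nu$. Primes will denote values at the next checkpoint.

For a tilt from a live checkpoint, we have $|\Delta(z-m)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then stability,
$$\mathbb EU'\le M_0e^{\Delta m}\,\mathbb E_p\big[e^{\Delta(z-m)}(z-m)^2\big]\le U\exp\big(\Delta m+|\Delta|S+\Delta^2(\Lambda+1)v\big).$$
In Case 1, the exponent is at most $|\Delta|(S+O_\varepsilon(1))$. In Cases 2 and 3, the first part of (9) shows that dividing by $L$ cancels $\Delta m$ up to $o(1)|\Delta|$. In every case, $\mathbb E\hat U'\le\hat U+e_\Delta$, with deterministic errors $e_\Delta$ that sum to $o(1)$ over the path.

For a probe, Lemma 2 and (1) give $\mathbb EU'\le U-M_0\alpha v/64$. Its expected charge is $\tilde O(\alpha v\Lambda/S^2)$. By (8), this is at most $\tilde O(\Lambda/S^2)$ times the expected decrease of $\hat U$.

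Now $\hat U$ is nonnegative and starts at a value at most $1+o(1)$. So the probes have total expected charge $\tilde O(\Lambda/S^2)$, and the guide halts almost surely. All the processes considered here are bounded, so optional stopping applies. Adding the tilts and using $\Lambda=\tilde O(\sqrt d)$, the expected charge of the round is
$$\tilde O(\sqrt{\theta d})\ \text{ in Case 1},\qquad\tilde O(\sqrt d)\ \text{ in Cases 2 and 3}.\tag{11}$$
Write $\hat U_*$ for the value at the halt. Then $\mathbb E\hat U_*\le1+o(1)$, so $\Pr(\hat U_*>2)\le0.51$.

**Step 5: a change is likely.** Let $c$ be the probability that $\nu$ has changed at the halt. We show that $c\ge\beta/10$.

*Case 1.* Suppose that the path finishes without a change. Under $e^{K_1z}\nu$, the interval $I$ has mass at least $64/h^2$. The set $\{|z|<\gamma\}$ has mass at least $\varepsilon/6\ge64/h^2$. Every real number is at distance at least $h/4$ from one of these sets, so $U\ge4$. Thus the guide halts with a change or with $\hat U_*>2$, and $c\ge0.49$.

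*Case 2.* By (9) and the failure of Case 1, $\hat U$ starts at a value at most $V(0)+o(1)$. Without a change, (10) gives $\hat U_*\ge V(0)+\beta-o(1)$. Hence $(1-c)(V(0)+\beta)\le V(0)+o(1)$, and $c\ge\beta/10$.

*Case 3.* We first control the tail in (9). Let $\Delta>0$ be the step size. Let $E_j$ be the event that the guide makes the forward tilt from $K=j\Delta$. On this event, let $\hat U_j$ and $A_j$ be the values of $\hat U$ and $\mathbb E_\nu[|z|^3e^{Kz}]$ just before that tilt.

Put $D=\mathbb E_\nu[z|z|e^{Kz}]$, so that $|D|\le M_2$. Probes preserve $D$ and $M_2$ in expectation. The forward tilt from $j\Delta$ raises the expectation of $D$ by at least $\Delta A_j/2$. It raises the expectation of $M_2$ by at most $\Delta M_3+\Delta^2M_4=O_\varepsilon(\Delta)$. Here we used
$$M_3=M_0(m_3+3mv+m^3)=O_\varepsilon(1),\qquad M_4=O_\varepsilon(\Lambda).$$
Stopping at the halt or on reaching $K=1$, whichever comes first, gives
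$$\sum_j\Delta\,\mathbb E[A_j;E_j]=O_\varepsilon(1).$$

Since $|V'|\le2HV\le4H$ and $\Delta\le H^{-2}$, alternative (b) gives at least $\beta/\Delta$ indices $j$ with $V(j\Delta)\le V(0)-\beta+o(1)$. One of them has $\mathbb E[A_j;E_j]=O_\varepsilon(1)$. The tail expectation in (9) is at most $A_j/H$. For this index,
$$\mathbb E[\hat U_j;E_j]\le(V(0)-\beta)\Pr(E_j)+o(1).$$

The path ends at $K=0$. So without a change, (10) gives $\hat U_*\ge V(0)-o(1)$. By Step 4,
$$\mathbb E[\hat U_j;E_j]\ge\mathbb E[\hat U_*;E_j]-o(1)\ge V(0)\big(\Pr(E_j)-c\big)-o(1).$$
Therefore $\beta\Pr(E_j)\le c+o(1)$. Since $\Pr(E_j)\ge0.49-c$, we again obtain $c\ge\beta/10$.

**Step 6: a change lowers the potential.** Let $F(t)=\sqrt{t+1/\Lambda}$. Then
$$F(a)+F'(a)(b-a)-F(b)=\frac{(F(b)-F(a))^2}{2F(a)}.$$
Apply this to each interval of $\mathcal I$, with $a$ its initial mass and $b$ its mass at the halt. The linear terms have mean zero. So the expected decrease of $\Pi$ is the expected sum of the right-hand sides.

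A change of at least $\kappa/n_0$ contributes $1/\tilde O(1)$ to this sum. In Case 1, halving the mass of $I$ contributes at least $\theta^2/(32F(\theta)^3)\ge\sqrt\theta/\tilde O(1)$, because $\theta\ge1/\tilde O(\Lambda)$. By concavity, the tilts after the halt do not raise $\mathbb E\Pi$.

By Step 5, the expected decrease is at least $\sqrt\theta/\tilde O(1)$ in Case 1 and at least $1/\tilde O(1)$ otherwise. Comparing with (11) proves the lemma. ∎

## C Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Theorem 2

Fix $f=\mathrm{sign}(z)$. The guide plays rounds until $\nu$ is spread, and then stops. By Lemma 4 and (2), its expected total charge is at most
$$A_0=\tilde O\Big(\sqrt d\,\min\big\{\sqrt\lambda,\sqrt{\log2W}\big\}\Big).$$
In particular, it stops almost surely.

Each tilt changes the logarithm of the ratio of two atoms of $p$ by at most $2\|Y\|+1$. This quantity has conditional expectation $O(\sqrt d)$. By Markov's inequality, with probability at least $1-\varepsilon$ both of the following hold:

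- The total charge, and hence the number of moves, is at most $2A_0/\varepsilon$.
- All atoms of $p$ always have mass at least $e^{-B}$, where $B=2\log N+\tilde O(d^2)$.

On this event, Lemma 1 bounds the total cost of the cell steps by $\tilde O(d/\lambda+A_0)$. For our choice of $\lambda$, we have $d/\lambda+A_0=\tilde O(s)$.

For a transcript $\mathsf t$, let $k_{\mathsf t}(x)$ be the density of the guide's law given $X=x$ with respect to $Q$. Set it to zero on discarded runs. We have shown that, for a suitable $s_*=\tilde O(s)$,
$$\mathbb E_{x\sim\mu}\mathbb E_Q\big[k_{\mathsf t}(x);\,k_{\mathsf t}(x)\le e^{s_*}\big]\ge1-\varepsilon,\qquad\mathbb E_Q\,k_{\mathsf t}(x)\le1.\tag{12}$$
When the guide stops, the returned distribution $p_{\mathsf t}$ equals the posterior. By Bayes' rule, $k_{\mathsf t}(x)$ is a scalar multiple of $p_{\mathsf t}(x)/\mu(x)$.

This posterior is stable and spread. In particular $|z|\le\rho\sigma$ on its support. Jackson's theorem [16] approximates an $\ell$-Lipschitz function on $[-1,1]$ within $O(\ell/k)$ by a polynomial of degree $k$. Apply it to $z/(\gamma\sigma)$ clipped to $[-1,1]$. We obtain a polynomial $P_{\mathsf t}$ of degree $O(\rho/(\gamma\varepsilon))$ with
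$$\mathbb E_{p_{\mathsf t}}|f-P_{\mathsf t}(z)|\le2\varepsilon.\tag{13}$$

Let $\mathsf t_1,\dots,\mathsf t_m$ be the runs of Algorithm 2, and put
$$g=\frac1m\sum_ik_{\mathsf t_i}\,P_{\mathsf t_i}(z)\in\mathcal F,$$
omitting terms with $k_{\mathsf t_i}\equiv0$. Pointwise,
$$|f-g|\le\Big|1-\frac1m\sum_ik_{\mathsf t_i}\Big|+\frac1m\sum_ik_{\mathsf t_i}\,\big|f-P_{\mathsf t_i}(z)\big|.$$
By (13), the second term has expectation at most $2\varepsilon$. For the first, split each $k_{\mathsf t_i}$ according to whether it exceeds $e^{s_*}$. By (12), the large part contributes at most $\varepsilon$. The average of the small parts has mean bias at most $\varepsilon$ and standard deviation at most $\sqrt{e^{s_*}/m}\le\varepsilon$. The total is at most $5\varepsilon$.

There are $m\cdot d^{O_\varepsilon(\sqrt d)}=e^{\tilde O(s)}$ features, and each move takes polynomial time. ∎

### C.2 Theorem 1

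Let the query be a fresh example, and condition on the multiset of all $2n$ examples with their labels. The training set is a uniformly random half, independent of $\mathcal F$. Let $f$ be an optimal halfspace, and let $g^*$ be its best $L_1(\mu)$ approximation in $\mathcal F$.

For a uniform threshold $t\in[-1,1]$, the probability that $\mathrm{sign}(g(x)-t)\ne y$ is at most $|y-g(x)|/2$. The training error of Algorithm 3 is therefore at most
$$\frac1{2n}\sum_i|y_i-g^*(x_i)|\le\frac1{2n}\sum_i|y_i-f(x_i)|+\frac1{2n}\sum_i|f(x_i)-g^*(x_i)|.$$
By Theorem 2, its expectation is at most $\mathrm{OPT}+5\varepsilon/2$.

Let $D$ bound the number of features. The classifiers $\mathrm{sign}(g-t)$ with $g\in\mathcal F$ have VC dimension at most $D+1$. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the errors on the two halves differ by $O(\sqrt{D\log n/n})$ in expectation, uniformly over these classifiers. Since $\log D$ depends on $n$ only through a power of $\log\log n$, some $n=\exp(C_\varepsilon s\log^C(dM))$ makes this difference at most $\varepsilon/2$.

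By exchangeability, the expected error at the query is at most $\mathrm{OPT}+3\varepsilon$. Fixing the stored data and coins defines a hypothesis. By Markov's inequality, it has error at most $\mathrm{OPT}+4\varepsilon$ with probability $\Omega(\varepsilon)$. Generate $O(\varepsilon^{-1}\log(2/\delta))$ independent hypotheses and select the best on a fresh validation sample. With probability at least $1-\delta$, its error is at most $\mathrm{OPT}+5\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### C.3 Corollary 1

Let $M=W=\lceil2\sqrt d/\eta\rceil$. Round $Mx$ and $Mw$ coordinatewise to integer vectors $x'$ and $w'$. Then
$$\big|M^{-2}\langle w',x'\rangle-\langle w,x\rangle\big|\le\frac{\sqrt d}M+\frac d{4M^2}<\eta .$$
So $w'$ classifies $(x',y)$ correctly whenever $y\langle w,x\rangle>\eta$. Apply Theorem 1 to the rounded examples. ∎
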